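# A sharp lower bound on the time needed to polarize a coherent state with spin by electric control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a spin-1/2 particle with Zeeman and Rashba interactions. It is prepared in a coherent state and controlled through a smooth bounded electric potential whose Hessian is bounded by $m\lambda^2$. In the classical limit of this control problem, studied by Morandi, an unpolarized spin cannot be polarized. We determine how long this obstruction survives. For a uniform Rashba field and a smooth bounded magnetic field, no control produces in time $T$ a polarization larger than a constant times
$$\min\{\hbar e^{\lambda T},\ \hbar^{3/4}e^{\lambda T/2},\ 1\}.$$
For magnetic fields in $W^{1,\infty}$ and Rashba fields in $W^{2,\infty}$, the polarization tends to zero up to any fixed proper fraction of $\frac{3}{2\lambda}\log\frac1\hbar$, which is three times the Ehrenfest time. We then exhibit a fixed trap, with a uniform Rashba field, no magnetic field and a Gaussian initial state, in which the displayed order is attained for all $T$ larger than a constant. In this trap, any polarization smaller than one is reached in three Ehrenfest times plus a time independent of $\hbar$.

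## 1 Introduction

Spin-orbit coupling makes it possible to act on a spin with electric signals [2], and optimal control is a standard tool for designing such signals [3]. A basic task is spin initialization: a single control must bring the spin to a given direction, whatever its initial orientation. Equivalently, the control must polarize an unpolarized gas.

Morandi [1] studied the classical limit of the optimal control of a particle with Zeeman and Rashba interactions, for coherent initial data and a fixed horizon $T$. The limit model consists of one phase-space trajectory carrying a precessing spin vector. Precession preserves length, so this model forbids initialization. We ask how far the horizon can grow with $1/\hbar$ before this prediction fails.

The natural unit is the Ehrenfest time $t_E=\frac1{2\lambda}\log\frac1\hbar$, where $\lambda$ is the largest expansion rate allowed by the curvature of the potential. After $t_E$ the wave packet may have macroscopic size, and a single trajectory no longer describes it. We prove that, for every control, the obstruction to polarization nevertheless lasts three times longer. We also construct a system in which it disappears at $3t_E$, within a window of width independent of $\hbar$. For this system we obtain the optimal polarization, up to constant factors, at every horizon beyond a fixed one.

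The factor three has a simple origin. The spin displaces the orbit by an amount of order $\hbar$, whereas the packet has width $\sqrt\hbar$. One Ehrenfest time is needed to squeeze the packet until the displacement is resolved. Two more are needed to magnify the displacement to order one, so that the two spin components can be rotated differently. Our upper bound shows that these stages cannot be overlapped.

The propagation of coherent states and observables on logarithmic time scales is a classical subject [4, 5]; see [6] for a recent contribution. Bolte and Glaser [7] propagated coherent states with spin-orbit coupling up to an Ehrenfest time scale. Gat, Lein and Teufel [8] included the Stern–Gerlach correction and reached long times for a special class of Hamiltonians, which contains the Rabi model. Speed limits for qubit reset were obtained for an uncontrolled ancilla of small dimension in [9], and in terms of the coupling action to an environment in [10]. To our knowledge, neither the threshold $3t_E$ nor the law $\hbar^{3/4}e^{\lambda T/2}$ has appeared before.

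Several of our ingredients are known. The idea of doubling the range of Egorov's theorem by propagating from the middle of a time interval is taken from quantum chaos [11]. Initialization by separating the spin components and rotating them in opposite directions was proposed and simulated by Bednarek et al. [12], with a modulated Rashba coupling. Conditional displacements and amplification by squeezing are familiar in oscillator control [13, 14]. The closest construction is that of Hernández, Ranard and Riedel [15]. They use a squeezing, a cubic kick and an opposite squeezing to make a spinless system depart from its Liouville description at time $\frac53t_E$. Our protocol follows the same three-stage pattern.

## 2 Quantum dynamics

We use the model of [1]. The Hamiltonian on $L^2(\mathbb R^3,\mathbb C^2)$ is the Weyl quantization $\mathrm{Op}(\mathcal H)$ of
$$\mathcal H=\frac{p^2}{2m}+U(x,u(t))+\hbar\, b\cdot\sigma,\qquad b=p\wedge K(x,t)-B(x,t).\tag{1}$$
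Here $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ are the Pauli matrices, $\sigma_0$ is the identity, $0<\hbar\le1$, and $u\in H^1(0,T;\mathbb R^n)$ is the control. We use two levels of assumptions.

- **A1.** $U\in C_b^\infty(\mathbb R^3\times\mathbb R^n)$, and $\|\nabla_x^2U\|\le m\lambda^2$ in operator norm, with $\lambda>0$. Moreover, $B\in C_b([0,\infty),W^{1,\infty})$ and $K\in C_b([0,\infty),W^{2,\infty})$.
- **A2.** $K$ does not depend on $x$, and $B\in C_b([0,\infty),C_b^\infty)$.

A1 is the assumption of [1], made uniform in time. Solutions of the Schrödinger equation are understood to be weak solutions in $C([0,T],L^2)$ with constant norm.

Fix a normalized Schwartz function $\varphi$, a point $(\bar x,\bar p)$, and a vector $\bar d$ with $|\bar d|\le1$. The initial density matrix is
$$\rho(0)=|\varphi^\hbar\rangle\langle\varphi^\hbar|\otimes\frac{\sigma_0+\bar d\cdot\sigma}{2},\qquad \varphi^\hbar(x)=\hbar^{-3/4}\varphi\Big(\frac{x-\bar x}{\sqrt\hbar}\Big)e^{i\bar p\cdot x/\hbar}.\tag{2}$$
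The data of [1] correspond to $|\bar d|=1$. In general, (2) is a mixture of two such data $\varphi^\hbar\otimes\chi_\pm$, with orthonormal spinors $\chi_\pm$ and weights $(1\pm|\bar d|)/2$. If $\Psi_\pm$ are the corresponding solutions, the polarization is
$$d^\hbar(t)\doteq\operatorname{tr}(\rho(t)\sigma)=|\bar d|\,\langle\Psi_+,\sigma\Psi_+\rangle+(1-|\bar d|)\,\frac12\sum_\pm\langle\Psi_\pm,\sigma\Psi_\pm\rangle.\tag{3}$$
Scalar products are antilinear in the first argument. The scaling $(t,x,p)\mapsto(\lambda t,\sqrt{m\lambda}\,x,p/\sqrt{m\lambda})$ preserves $\hbar$ and the form of the assumptions. **In all proofs we set $m=\lambda=1$.**

We first work with a regularized coupling. For $\beta\ge1$, we call a symbol $b\in C([0,\infty),C_b^\infty(\mathbb R^6,\mathbb R^3))$ *$\beta$-regular* if
$$|b|\le\beta\hbar^{-1/2},\qquad|\partial^\alpha_{x,p} b|\le\beta\quad\text{for }1\le|\alpha|\le N_0+3.$$
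The absolute constant $N_0$ is fixed by the following standard estimates. Put $[a]_j=\max_{j\le|\alpha|\le N_0}\hbar^{|\alpha|/2}\|\partial^\alpha a\|_\infty$ and $\{a,a'\}=\nabla_pa\cdot\nabla_xa'-\nabla_xa\cdot\nabla_pa'$. For $N_0$ large enough and all $a,a'\in C_b^\infty(\mathbb R^6)$,
$$\begin{aligned}\|\mathrm{Op}(a)\|&\le C[a]_0,\\ \|\mathrm{Op}(a)\mathrm{Op}(a')-\mathrm{Op}(aa')\|&\le C[a]_1[a']_1,\\ \|[\mathrm{Op}(a),\mathrm{Op}(a')]+i\hbar\,\mathrm{Op}(\{a,a'\})\|&\le C[a]_3[a']_3.\end{aligned}\tag{4}$$
After rescaling to $\hbar=1$, these are the Calderón–Vaillancourt theorem and the Taylor remainder estimates for the Moyal product; see [5] and [16, Ch. 4].

Let $W(t,s)$ be the propagator of the scalar Hamiltonian $H_0=p^2/2+U(x,u(t))$. It preserves the Schwartz space. Let $\Phi_{t,s}$ be the classical flow, and set
$$\hat b_j(t)=W(0,t)\,\mathrm{Op}(b_j(t))\,W(t,0).$$
Throughout the paper, constants are independent of $\hbar$, $T$, $u$ and $\beta$.

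**Lemma 2.1.** *If $b$ is $\beta$-regular and $\hbar e^{|t-s|}\le1$, then*
$$\|[\hat b_j(t),\hat b_k(s)]\|\le C\beta^2\hbar e^{|t-s|}.$$

*Proof.* The matrix of the linearized Hamilton equations has norm at most one, so $\|D\Phi_{t,s}\|\le e^{|t-s|}$. For $|\alpha|\ge2$, the derivative $\partial^\alpha\Phi_{t,s}$ solves the linearized equations with zero initial datum and, by induction, a source $O(e^{|\alpha||t-s|})$. Since $\int_0^\tau e^{\tau-r}e^{|\alpha|r}dr\le e^{|\alpha|\tau}$, we get
$$|\partial^\alpha\Phi_{t,s}|\le C_\alpha e^{|\alpha||t-s|},\qquad|\alpha|\ge1.$$

Put $t_*=(t+s)/2$ and $R=e^{|t-s|/2}$, so that $\sqrt\hbar R\le1$. For $r$ between $t_*$ and $t$, the symbol $a_r=b_j(t)\circ\Phi_{t,r}$ satisfies
$$[a_r]_0\le C\beta\hbar^{-1/2},\qquad[a_r]_l\le C\beta\big(\sqrt\hbar\,e^{|t-r|}\big)^l\quad(l=1,3).$$
The $r$-derivative of $W(t_*,r)\mathrm{Op}(a_r)W(r,t_*)$ is unitarily equivalent to
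$$\tfrac i\hbar[\mathrm{Op}(H_0),\mathrm{Op}(a_r)]-\mathrm{Op}(\{H_0,a_r\}).$$
The kinetic energy is quadratic and does not contribute. By (4), the norm of this operator is at most $C\hbar^{-1}[U]_3[a_r]_3\le C\beta\hbar^2e^{3|t-r|}$. Hence
$$W(t_*,0)\,\hat b_j(t)\,W(0,t_*)=\mathrm{Op}(a_{t_*})+E,\qquad\|E\|\le C\beta\hbar^2R^3\le C\beta\hbar^{3/2}R^2.$$
The same decomposition holds for $\hat b_k(s)$. By (4), the commutator of the two leading terms is $O(\beta^2\hbar R^2)$. Each remaining term is a product of an error $E$ and an operator of norm $O(\beta\hbar^{-1/2})$, and obeys the same bound. ∎

The next lemma states that spin and orbit stay uncorrelated before $t_E$. It is close to [7], and its second-moment estimate is of the type used in [17].

**Lemma 2.2.** *Let $b$ be $\beta$-regular. There are unitary $2\times2$ matrices $g(t)$ such that, for every unit spinor $\chi$, the solution with initial datum $\varphi^\hbar\otimes\chi$ satisfies*
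$$\|\Psi(t)-W(t,0)\varphi^\hbar\otimes g(t)\chi\|\le C\beta\sqrt\hbar\,e^t.$$

*Proof.* Let $z_t=(x_t,p_t)=\Phi_{t,0}(\bar x,\bar p)$ and $f=W(t,0)\varphi^\hbar$. Set $\Delta^2=\|(x-x_t)f\|^2+\|(p-p_t)f\|^2$. Since $\nabla_x U$ is 1-Lipschitz,
$$\frac{d\Delta^2}{dt}=2\operatorname{Re}\big\langle(p-p_t)f,\ \big(x-x_t-\nabla U(x)+\nabla U(x_t)\big)f\big\rangle\le2\Delta^2.$$
Thus $\Delta\le C\sqrt\hbar e^t$.

Write $b(z)-b(z_t)=\sum_jc_j(z)(z-z_t)_j$, with $c_j(z)=\int_0^1\partial_jb(z_t+r(z-z_t))\,dr$. The quantization of the $j$-th term is $\mathrm{Op}(c_j)\mathrm{Op}((z-z_t)_j)$, plus $\pm i\hbar/2$ times the quantization of a first derivative of $c_j$. By (4),
$$\|(\mathrm{Op}(b)-b(z_t))f\|\le C\beta(\Delta+\hbar).$$
Define $g$ by $i\dot g=(b(t,z_t)\cdot\sigma)g$ and $g(0)=\sigma_0$. Duhamel's formula gives the claim. ∎

## 3 Optimal control of the polarization

We keep the spin part of the goal functional of [1] and set the weights of the position and momentum goals to zero. Given a unit vector $d_T$ and weights $\nu_d>0$ and $\gamma,\gamma'\ge0$, the problem is
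$$V^\hbar(T)=\inf_u\big[-\nu_d\,d_T\cdot d^\hbar(T)+k(u)\big],\qquad k(u)=\frac12\int_0^T\big(\gamma|u|^2+\gamma'|\dot u|^2\big)\,dt.\tag{5}$$

### 3.1 The classical problem

In the limit model of [1], the spin vector solves $\dot d=2b\wedge d$ along a classical trajectory. Therefore $|d(T)|=|\bar d|$. For an ensemble of trajectories with the same initial spin vector, the mean spin has length at most $|\bar d|$. If $\bar d=0$, both classical problems have value zero at every horizon, and $u=0$ is optimal.

### 3.2 A trap with uniform Rashba coupling

We now define the system that saturates our bound. Take $m=\lambda=1$ and any $\kappa>0$. Let $q\in C_b^\infty(\mathbb R)$ be even, nondecreasing on $[0,\infty)$ and constant near infinity, with
$$|q''|\le1,\qquad q(x)=x^2/2\quad\text{for }|x|\le L.$$
The length $L$ depends only on $\kappa$ and is fixed in Step II below. The *Rashba trap* is
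$$U(x,u)=-\cos(u_1)\,q(x_1)+q(x_2-u_2)+q(x_3),\qquad K=\kappa e_3,\qquad B=0.\tag{6}$$
It satisfies A1 and A2. The control $u_1$ changes the curvature along $x_1$, and $u_2$ moves the trap along $x_2$. For this system we always take $\varphi=\pi^{-3/4}e^{-|x|^2/2}$, $\bar x=\bar p=\bar d=0$ and $d_T=e_1$. We write
$$D(\hbar,T)=\sup_u\ e_1\cdot d^\hbar(T).$$

## 4 The polarization threshold

Define
$$P(\hbar,T)=\min\{\hbar e^{\lambda T},\ \hbar^{3/4}e^{\lambda T/2},\ 1\}.$$
The three entries give the minimum for $T\le t_E$, for $t_E\le T\le3t_E$ and for $T\ge3t_E$, respectively. The middle one equals $e^{\lambda(T-3t_E)/2}$. Our main results are the following.

**Theorem 4.1.** *Consider the dynamics (1) with initial state (2).*

*(i) Under A1 and A2, there is a constant $C$ such that, for all $\hbar\in(0,1]$, all $T\ge0$ and all controls,*
$$|d^\hbar(T)|\le|\bar d|+CP(\hbar,T).$$

*(ii) Under A1 alone, for every $\theta\in(0,3)$ there are $C,\delta>0$ such that $|d^\hbar(T)|\le|\bar d|+C\hbar^\delta$ for all $T\le\theta t_E$ and all controls.*

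**Theorem 4.2.** *For the Rashba trap there are positive constants $c,C,T_0,\hbar_0$ with the following properties.*

*(a) For all $T\ge T_0$ and $\hbar\le\hbar_0$,*
$$cP(\hbar,T)\le D(\hbar,T)\le CP(\hbar,T).$$
*If also $T\le3t_E$, the lower bound is achieved by a control with $\|u\|_{H^1}\le C$.*

*(b) For every $\tau\ge1$,*
$$\liminf_{\hbar\to0}\ \inf_{T\ge3t_E+\tau}D(\hbar,T)\ge1-\frac{C}{\sqrt\tau}.$$

The proof has three steps. In *I* we bound the polarization by commutators of the coupling at different times, and deduce Theorem 4.1. In *II* we reduce the Rashba trap to one dimension and study three elementary controls. In *III* we combine these controls, prove Theorem 4.2, and return to problem (5).

### I: Bound on the polarization

**Lemma 4.1.** *Let $b$ be $\beta$-regular. Suppose that the state at a time $t_1\le T$ is $|f\rangle\langle f|\otimes\sigma_0/2$, where $f\in L^2(\mathbb R^3)$ is any unit vector. If $\hbar e^{T-t_1}\le1$, the polarization at time $T$ has length at most $C\beta^2\hbar e^{T-t_1}$.*

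*Proof.* Let $S(t,s)$ be the propagator in the interaction picture, $i\partial_tS=(\hat b(t)\cdot\sigma)S$. For a unit vector $e\in\mathbb R^3$, set
$$A(s)=S(T,s)^\dagger(e\cdot\sigma)S(T,s)=\sum_{j=0}^3A_j(s)\otimes\sigma_j,\qquad A_j=\tfrac12\operatorname{tr}_{\mathbb C^2}(\sigma_jA).$$
The component along $e$ of the final polarization is the expectation of $A_0(t_1)$ in $W(0,t_1)f$. We have $\partial_sA=-i[\hat b(s)\cdot\sigma,A]$. Taking the partial trace gives
$$\partial_sA_0=-i\sum_{j=1}^3[\hat b_j(s),A_j(s)],\qquad A_0(T)=0.\tag{7}$$
The operator $\hat b_j(s)$ commutes with the Pauli matrices. Unitarity and Duhamel's formula therefore give
$$\|[\hat b_j(s),A_j(s)]\|\le\|[\hat b_j(s),A(s)]\|\le2\|[\hat b_j(s),S(T,s)]\|\le2\sum_{k=1}^3\int_s^T\|[\hat b_j(s),\hat b_k(t)]\|\,dt.$$
By (7) and Lemma 2.1,
$$\|A_0(t_1)\|\le C\beta^2\hbar\int_{t_1}^T\!\int_s^Te^{t-s}\,dt\,ds\le C\beta^2\hbar e^{T-t_1}.\qquad∎$$

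*Proof of Theorem 4.1.* By (3) we may assume $\bar d=0$. Since $|d^\hbar|\le1$, we may also assume $T\le3t_E$.

Suppose first that $b$ is $\beta$-regular. If $T\le t_E$, we apply Lemma 4.1 with $t_1=0$. If $T\ge t_E$, we take $t_1=(T-t_E)/2$. Because $g(t_1)$ is unitary, Lemma 2.2 shows that $\rho(t_1)$ is within $C\beta\sqrt\hbar e^{t_1}$, in trace norm, of a state $|f\rangle\langle f|\otimes\sigma_0/2$. Our choice of $t_1$ gives
$$\sqrt\hbar\,e^{t_1}=\hbar e^{T-t_1}=\hbar^{3/4}e^{T/2}\le1,$$
so Lemma 4.1 applies to that state. In both cases,
$$|d^\hbar(T)|\le C\beta^2P(\hbar,T).\tag{8}$$

It remains to approximate the coupling in (1) by a regular one. This is done in Appendix A.

Under A1 and A2, the approximation has $\beta\le C$ and changes the solution by $O(\hbar(1+T)^4)$. Since $P\ge\hbar e^{T/2}$ for $T\le3t_E$, this proves (i).

Under A1, for every small $\varepsilon>0$ the approximation has $\beta=C\hbar^{-(N_0+4)\varepsilon}$ and changes the solution by $O((\hbar^\varepsilon+\hbar\beta)(1+T)^4)$. For $T\le\theta t_E$ we have $P\le\hbar^{(3-\theta)/4}$. Choosing $2(N_0+4)\varepsilon<(3-\theta)/4$ proves (ii). ∎

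### II: Elementary controls for the Rashba trap

Put $a(t)=-\cos u_1(t)$. The *transfer matrix* $M(t)\in SL(2,\mathbb R)$ of a control is the fundamental matrix of $\dot x=p$, $\dot p=-a(t)x$.

**Lemma 4.2.** *There are absolute constants $r_0>1$ and $C_0$ with the following property. For every $A\in SL(2,\mathbb R)$ with $\|A\|\ge r_0$, there is a control $u_1$ on an interval $[0,t_A]$, equal to $\pi$ at both ends, such that $M(t_A)=A$ and*
$$0\le t_A-\log\|A\|\le C_0,\qquad\|u_1\|_{H^1}\le C_0,$$
$$|M(t)z|\le C_0\big(e^{-t}|z|+e^{t-t_A}|Az|\big)\quad\text{for all }z\in\mathbb R^2,\ t\in[0,t_A].\tag{9}$$

*Proof.* Let $u_1$ decrease linearly from $\pi$ to $0$ in unit time, stay at $0$ for a time $t'$, and return linearly to $\pi$ in unit time. The transfer matrix of the middle part is symmetric, with eigenvalues $e^{\pm t'}$. Those of the two ramps, and their inverses, have norm at most $e$. The norm of the total transfer matrix is therefore a continuous function of $t'$ lying between $e^{t'-2}$ and $e^{t'+2}$. If $\|A\|\ge r_0\doteq e^2$, it equals $\|A\|$ for some $t'\ge0$.

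By the singular value decomposition, two matrices of $SL(2,\mathbb R)$ with the same norm differ by a left and a right rotation. We realize these rotations by holding $u_1=\pi$ for a time less than $2\pi$ at each end. This gives the bounds on $t_A$ and $\|u_1\|_{H^1}$.

On the middle part, split the solution into its stable and unstable components, which are orthogonal. Estimate the first from its initial value and the second from its final value. The other parts have bounded duration, so (9) follows. ∎

Fix a nonzero odd function $\eta\in C^\infty([-1,1])$ that vanishes near $0$ and satisfies $0\le2\kappa\eta\le1$ on $[0,1]$. We use three kinds of blocks. In each of them $u_2=y+\ddot y$, so that $y$ is the classical trajectory along $x_2$.

- *Waiting:* $u_1=\pi$ and $y=0$.
- *Squeezing by $A$:* $u_1$ is given by Lemma 4.2, and $y=0$.
- *Loop:* $u_1=\pi$ and $y(t)=\eta(\sin t)$ for $0\le t\le2\pi$.

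A *protocol* is a concatenation of blocks. Every block begins and ends at $u=(\pi,0)$, so protocols belong to $H^1$. Set
$$\mu=\kappa\int_0^{2\pi}\sin t\ \sin\big(2\kappa\eta(\sin t)\big)\,dt>0,\qquad\ell=\frac\pi{4\kappa},$$
and fix $L\ge\max\{4C_0(1+\ell),\,2\|\ddot y\|_\infty\}$, where $y$ is the loop.

In the rest of this section $x,p$ stand for $x_1,p_1$. We denote by $h_0,h_1$ the first two normalized eigenfunctions of $(p^2+x^2)/2$, so that $xh_0=\sqrt{\hbar/2}\,h_1$. We take $\chi_\pm$ with $\sigma_3\chi_\pm=\pm\chi_\pm$.

**Lemma 4.3.** *Let $\Sigma(x)=\cos(2\kappa x)\sigma_1-\sin(2\kappa x)\sigma_3$. For a protocol of duration $T$, let $\psi_\pm$ solve*
$$i\hbar\partial_t\psi=\Big(\frac{p^2}2+a(t)q(x)+\hbar\kappa\dot y(t)\Sigma(x)\Big)\psi\tag{10}$$
*with $\psi_\pm(0)=e^{-i\kappa x\sigma_2}\,h_0\otimes\chi_\pm$. Then*
$$e_1\cdot d^\hbar(T)=\frac12\sum_\pm\langle\psi_\pm(T),\Sigma\,\psi_\pm(T)\rangle+O\big(\hbar(1+T)^2\big).$$

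The proof is in Appendix B.

For $F\in SL(2,\mathbb R)$, let $\hat F$ be an associated metaplectic operator, so that $\hat F^\dagger(x,p)^{\mathsf T}\hat F=F(x,p)^{\mathsf T}$. A *packet* of size $s=\sqrt\hbar\|F\|$ and centre $z$ is, up to a phase, the phase-space translate by $z$ of $\hat Fh_0$ or $\hat Fh_1$. For a packet $f$,
$$\|Z_1\cdots Z_kf\|\le C_ks^k\quad\text{whenever }Z_1,\dots,Z_k\in\{x-z_1,\ p-z_2\}.\tag{11}$$
The propagator $W^0(t)$ of $(p^2+a(t)x^2)/2$ maps packets to packets, replacing $(F,z)$ by $(M(t)F,M(t)z)$.

**Lemma 4.4.** *Let $f$ be a packet of size $s\le1$ and centre $z$, and let $\chi$ be a unit spinor. The evolution (10) acts on $f\otimes\chi$ as follows, with errors measured in $L^2$.*

*(W) If $z=0$, waiting for a time $t_0$ gives $W^0(t_0)f\otimes\chi+O((1+t_0)s^2)$.*

*(S) Suppose that $|z|\le1$, $|Az|\le\ell$, and $\hat Af$ has size $s'\le1$. Squeezing by $A$ gives $\hat Af\otimes\chi+O(s^2+s'^2)$, where $\hat A=W^0(t_A)$.*

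*(L) If $|z|\le s$, a loop gives $-e^{i\mu x\sigma_3}f\otimes\chi+O(s^2)$.*

*Proof.* Let $H^0$ be the Hamiltonian in (10) with $q$ replaced by $x^2/2$. Suppose that $\phi(t)$ is a Schwartz function with $i\hbar\partial_t\phi=H^0\phi+\hbar r$, and let $\psi$ solve (10) with $\psi(0)=\phi(0)$. Choose a smooth cut-off $0\le\zeta\le1$, supported in $[-L,L]$ and equal to one on $[-L/2,L/2]$. Then $\zeta\phi$ solves (10) with the source
$$\hbar\zeta r+i\hbar\zeta'p\phi+\tfrac{\hbar^2}2\zeta''\phi.$$
Writing $\omega(t)=\|\phi(t)\|_{L^2(|x|>L/2)}+\|p\phi(t)\|_{L^2(|x|>L/2)}$, we obtain
$$\|\psi(t)-\phi(t)\|\le\omega(0)+\omega(t)+\int_0^t\big(C\omega+\|r\|\big)\,dt'.\tag{12}$$

For (W) and (S), take $\phi=W^0(t)f\otimes\chi$, so that $r=0$. The centre stays in the disc of radius $L/4$; for (S) this follows from (9) and the choice of $L$. Hence (11) and Chebyshev's inequality give $\omega(t)\le Cs(t)^2$, where $s(t)$ is the current size. In (W) the size is constant. In (S), inequality (9) gives $s(t)\le C_0(e^{-t}s+e^{t-t_A}s')$. Both claims follow from (12).

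For (L), let $g(t)=e^{-i\kappa y(t)\sigma_1}$ and take
$$\phi(t)=g(t)W^0(t)\big(1+iG(t)\big)f\otimes\chi,\qquad G(t)=2\kappa^2\int_0^t\dot y\,(x\cos t'+p\sin t')\,g^\dagger\sigma_3g\,dt'.$$
Differentiation gives
$$-r=\kappa\dot y\,(\Sigma-\sigma_1+2\kappa x\sigma_3)\phi-2i\kappa^2\dot y\,x\sigma_3\,gW^0G\,f\otimes\chi.$$
We have $\Sigma-\sigma_1+2\kappa x\sigma_3=O(x^2)$, and $G$ is linear in $(x,p)$ with bounded coefficients. Since $|z|\le s$, (11) gives $\|r\|+\omega\le Cs^2$.

At $t=2\pi$ we have $g=\sigma_0$ and $W^0=-1$. Using $g^\dagger\sigma_3g=\cos(2\kappa y)\sigma_3+\sin(2\kappa y)\sigma_2$ and integrating by parts,
$$G(2\pi)=\kappa\int_0^{2\pi}(x\sin t-p\cos t)\big[\sin(2\kappa y)\sigma_3+(1-\cos(2\kappa y))\sigma_2\big]dt=\mu x\sigma_3.$$
Indeed, the terms containing $p$ vanish because $y$ is a function of $\sin t$, and the term $x\sigma_2$ vanishes because $\eta$ is odd. Finally, $(1+i\mu x\sigma_3)f\otimes\chi=e^{i\mu x\sigma_3}f\otimes\chi+O(s^2)$. ∎

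### III: The polarizing protocol

Let $w,w'$ be two lengths in $[r_0\sqrt\hbar,1]$. Define
$$r_1=\frac w{\sqrt\hbar},\qquad r_2=\frac{ww'}\hbar,\qquad A_1=\begin{pmatrix}r_1&0\\0&1/r_1\end{pmatrix},\qquad A_2=\begin{pmatrix}0&-r_2\\1/r_2&0\end{pmatrix}.$$
The protocol consists of waiting for a time $t_0$, squeezing by $A_1$, performing $N$ loops, and squeezing by $A_2$. Since $r_2\ge r_1\ge r_0$, Lemma 4.2 applies. The duration $T$ satisfies
$$0\le T-t_0-2\pi N-\log\frac{w^2w'}{\hbar^{3/2}}\le2C_0.\tag{13}$$
The packet $f=\hat A_1h_0$ has size $w$. The packet $\hat A_2f$ has size $w'$, and its position density is proportional to $e^{-x^2/w'^2}$. Thus
$$\langle\hat A_2f,\ e^{2i\kappa x}\hat A_2f\rangle=e^{-\kappa^2w'^2}.\tag{14}$$
Below we omit global phases.

*Proof of Theorem 4.2 (b).* Let $N$ be large and choose
$$t_0=0,\qquad w=N^{-3/4},\qquad w'=\frac{\ell}{\mu}N^{-1/4}.$$
Then $r_2\hbar N\mu=\ell$. We let $\hbar\to0$ with $N$ fixed.

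Initially $\psi_\pm=h_0\otimes\chi_\pm+O(\sqrt\hbar)$. By (S), the first squeezing gives $f\otimes\chi_\pm+O(w^2+\sqrt\hbar)$. For $j\le N$, the function $e^{\pm ij\mu x}f$ is a packet of size $w$ and centre $(0,\pm j\mu\hbar)$. Applying (L) $N$ times and then (S), we get
$$\psi_\pm(T)=\hat A_2\big(e^{\pm iN\mu x}f\big)\otimes\chi_\pm+O\big(Nw^2+w'^2+\sqrt\hbar\big).$$
The leading term is the translate of $\hat A_2f$ to $x=\mp\ell$. Since $2\kappa\ell=\pi/2$, (14) shows that the expectation of $\Sigma$ in it equals $e^{-\kappa^2w'^2}$ for both signs. Lemma 4.3 gives
$$e_1\cdot d^\hbar(T)\ge1-CN^{-1/2}-o(1).$$

By (13), $T\le3t_E+2\pi N+2C_0$ for $N$ large. Appendix C shows that a preliminary wait of any length changes the initial density matrix by $o(1)$ in trace norm, uniformly in that length. The same lower bound therefore holds at every larger horizon. For large $\tau$ we take $N=\lfloor(\tau-2C_0)/2\pi\rfloor$. For bounded $\tau$ the claim follows by enlarging $C$. ∎

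*Proof of Theorem 4.2 (a).* The upper bound is Theorem 4.1 (i). By Appendix C, the lower bound for $T>3t_E$ follows from that for $T=3t_E$. We therefore assume $T\le3t_E$, and take $N=1$ and $w\le w'$.

The polarization may now be very small, so the errors must be estimated relative to it. The initial datum is
$$\psi_\pm(0)=h_0\otimes\chi_\pm-i\kappa\sqrt{\hbar/2}\;h_1\otimes\sigma_2\chi_\pm+O(\hbar).$$
We apply (W), (S) and (L) to both terms and use $\sqrt\hbar\le w$. At the end of the loop,
$$\psi_\pm=f\otimes\chi_\pm+i\mu\,xf\otimes\sigma_3\chi_\pm+\tilde f\otimes\sigma_2\chi_\pm+O(w^2+\hbar T).$$
Here $\tilde f$ is independent of the sign, $\|\tilde f\|\le Cw$, and $xf$ is $w/\sqrt2$ times a packet of size $w$.

During the last block $y=0$, so the exact propagator of (10) is a scalar operator $W_2$. We have
$$\operatorname{tr}\Sigma=\operatorname{tr}(\Sigma\sigma_2)=0,\qquad\tfrac12\operatorname{tr}(\Sigma\sigma_3)=-\sin(2\kappa x).$$
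In the average over the two signs, the term of order one and the term linear in $\tilde f$ therefore vanish exactly. We are left with
$$\frac12\sum_\pm\langle\psi_\pm(T),\Sigma\psi_\pm(T)\rangle=2\mu\operatorname{Im}\langle W_2f,\ \sin(2\kappa x)\,W_2(xf)\rangle+O(w^2+\hbar T).$$
By (S), replacing $W_2$ with $\hat A_2$ changes the right side by $O(ww'^2)$. Since $\hat A_2^\dagger x\hat A_2=-r_2p$, the main term becomes
$$\frac\mu i\big\langle f,[\sin(-2\kappa r_2p),x]f\big\rangle=2\kappa\mu\hbar r_2\,\langle f,\cos(2\kappa r_2p)f\rangle=2\kappa\mu\,ww'e^{-\kappa^2w'^2},$$
where we used (14). With Lemma 4.3, we obtain
$$e_1\cdot d^\hbar(T)\ge2\kappa\mu\,ww'-C\big(w^2+ww'^2+\hbar(1+T)^2\big),\tag{15}$$
with $C$ independent of $w$, $w'$ and $t_0$.

We now choose the parameters for a prescribed $T$. Put $Q=\hbar^{3/4}e^{T/2}$, $X=\max\{\sqrt\hbar,Q\}$ and $Y=\min\{1,\sqrt\hbar e^T\}$. Considering $T\le t_E$ and $T\ge t_E$ separately, we find
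$$XY=P,\qquad X^2Y=\hbar^{3/2}e^T,\qquad Q\le Y.$$
For $\delta\in(0,1/2)$, take
$$w=r_0\sqrt\hbar+\delta^2Q,\qquad w'=\delta Y.$$
Then $\delta^2X\le w\le(r_0+1)X$, and hence
$$ww'\ge\delta^3P,\qquad\delta^5e^T\le\frac{w^2w'}{\hbar^{3/2}}\le(r_0+1)^2\delta e^T,\qquad\frac w{w'}\le\frac{r_0}\delta\max\{\sqrt\hbar,e^{-T}\}+\delta.$$

Fix $\delta$ small. By (13), the last three blocks then last less than $T$, and a waiting time $t_0\in[0,5\log(1/\delta)]$ makes the duration exactly $T$. In particular $\|u\|_{H^1}\le C$.

Next choose $T_0$ large and $\hbar_0$ small, so that $w\le2\delta w'$. Then $w^2+ww'^2\le3\delta ww'$. Provided $\delta$ was fixed small enough, (15) gives
$$e_1\cdot d^\hbar(T)\ge\kappa\mu\delta^3P-C\hbar(1+T)^2.$$
Since $P\ge\hbar e^{T/2}$, the last term is absorbed by increasing $T_0$. Finally, we decrease $\hbar_0$ so that $3t_E\ge T_0$. ∎

We return to the control problem, whose classical value is zero when $\bar d=0$.

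**Corollary 4.1.** *Consider problem (5) with $\bar d=0$.*

*(i) Under A1 and A2, $|V^\hbar(T)|\le C\nu_dP$, and every minimizer satisfies $k(u)\le2C\nu_dP$. In particular, the value converges to the classical one whenever $3t_E-T\to+\infty$.*

*(ii) For the Rashba trap there is $c'>0$ such that $V^\hbar(T)\le-c'\nu_dP$ whenever $\hbar\le\hbar_0$, $T_0\le T\le3t_E$ and $\gamma+\gamma'\le c'\nu_dP$. In particular, for each fixed $\tau\ge0$, convergence fails at $T=3t_E-\tau$ for all sufficiently small fixed weights $\gamma,\gamma'$.*

*Proof.* By Theorem 4.1, the functional in (5) differs from $k(u)$ by at most $C\nu_dP$. Comparison with $u=0$ gives (i). The control of Theorem 4.2 (a) gives $V^\hbar(T)\le-c\nu_dP+C(\gamma+\gamma')$. Since $P=e^{-\tau/2}$ at $T=3t_E-\tau$ for small $\hbar$, this gives (ii). ∎

## 5 Conclusions

The classical limit forbids any increase of the spin polarization. For coherent initial data and under A1, this prediction holds for all controls up to $\theta t_E$, for every $\theta<3$. Under A2 as well, the error is at most of order $P(\hbar,T)$. The Rashba trap shows that neither the factor three nor this order can be improved within that class of systems. For the spin goal with unpolarized data, the condition $3t_E-T\to+\infty$ is thus sufficient for convergence of the optimal value under A1 and A2, and it cannot be weakened in general.

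Our protocol does not return the particle to a prescribed position and momentum, and we do not claim that the rate $\tau^{-1/2}$ in Theorem 4.2 (b) is optimal.

## A Regularization of the coupling

Fix $\vartheta\in C_0^\infty(\mathbb R^3,\mathbb R^3)$ with $\vartheta(p)=p$ for $|p|\le1$. For $M\ge1$, put $\pi_M(p)=M\vartheta(p/M)$. Then $|\pi_M|\le CM$, the derivatives of positive order are bounded uniformly in $M$, and
$$|p-\pi_M(p)|\le CM^{-2}|p|^3.\tag{16}$$

Let $\tilde b$ be $\beta$-regular, with $\hbar\beta\le C$. Let $\tilde\Psi$ be the solution with coupling $\tilde b$ and initial datum $\varphi^\hbar\otimes\chi$; it is a Schwartz function. We use the identity $[p_j,\mathrm{Op}(a)]=-i\hbar\,\mathrm{Op}(\partial_{x_j}a)$ with $a=U+\hbar\tilde b\cdot\sigma$. Together with (4) and Duhamel's formula, it shows that $m_k(t)=\sum_{|\alpha|\le k}\|p^\alpha\tilde\Psi(t)\|$ satisfies
$$m_k(t)\le m_k(0)+C\int_0^tm_{k-1}(t')\,dt',\qquad k=1,2,3.$$
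Therefore
$$m_k(t)\le C(1+t)^k,\qquad k\le3.\tag{17}$$

Let $\Psi$ be a solution with coupling $b$ and the same initial datum, and put $\mathcal R=\mathrm{Op}(b-\tilde b)\cdot\sigma$. Both solutions have constant norm and $\mathcal R$ is symmetric. Hence
$$\Big|\frac d{dt}\|\Psi-\tilde\Psi\|^2\Big|=2\,|\operatorname{Im}\langle\mathcal R\tilde\Psi,\Psi-\tilde\Psi\rangle|,$$
which gives
$$\|\Psi(T)-\tilde\Psi(T)\|\le\int_0^T\|\mathcal R\tilde\Psi\|\,dt.\tag{18}$$

Under A1 and A2, take $M=\hbar^{-1/2}$ and $\tilde b=\pi_M(p)\wedge K-B$. This symbol is $\beta$-regular with $\beta\le C$. By (16) and (17), the right side of (18) is $O(\hbar(1+T)^4)$.

Under A1 alone, let $0<\varepsilon<1/(N_0+4)$, and let $\tilde K,\tilde B$ be the spatial mollifications of $K,B$ at scale $\hbar^\varepsilon$. Take $M=\hbar^{-\varepsilon}$ and $\tilde b=\pi_M(p)\wedge\tilde K-\tilde B$. This symbol is $\beta$-regular with $\beta=C\hbar^{-(N_0+4)\varepsilon}$, and
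$$\|K-\tilde K\|_\infty+\|B-\tilde B\|_\infty\le C\hbar^\varepsilon.$$
Moreover,
$$\mathrm{Op}(p_jK_k)=K_kp_j-\tfrac{i\hbar}2\partial_jK_k,\qquad\mathrm{Op}(\pi_{M,j}\tilde K_k)=\tilde K_k\,\pi_{M,j}(p)+O(\hbar\beta),$$
the second relation holding in operator norm by (4). With (16) and (17), we get $\|\mathcal R\tilde\Psi\|\le C(\hbar^\varepsilon+\hbar\beta)(1+t)^3$. The right side of (18) is then $O((\hbar^\varepsilon+\hbar\beta)(1+T)^4)$.

## B Derivation of Eq. (10)

For the Rashba trap the spin term is $\hbar\kappa(p_2\sigma_1-p_1\sigma_2)$. Let $g_j(t)$, for $j=0,1$, be the evolution of $h_j(x_2)h_0(x_3)$ under
$$\tfrac12\big(p_2^2+p_3^2+(x_2-u_2)^2+x_3^2\big).$$
Up to phases, these are the translates of the initial functions to $(x_2,p_2)=(y,\dot y)$. They are orthonormal, and
$$(p_2-\dot y)g_0=\sqrt\hbar\,c(t)g_1,\qquad|c(t)|=2^{-1/2},\qquad\|(p_2-\dot y)g_1\|\le C\sqrt\hbar.$$
Since $|y-u_2|=|\ddot y|\le L/2$, the true and the harmonic transverse potentials differ by at most $C(|x_2-y|^4+x_3^4)$. Applied to $g_j$, this difference has norm $O(\hbar^2)$.

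On $L^2(\mathbb R_{x_1},\mathbb C^2)$, define
$$H_1=\frac{p_1^2}2+a(t)q(x_1)-\hbar\kappa p_1\sigma_2+\hbar\kappa\dot y\sigma_1.$$
Let $v_0,v_1$ solve
$$i\hbar\partial_tv_0=H_1v_0,\qquad i\hbar\partial_tv_1=H_1v_1+\hbar^{3/2}\kappa c(t)\sigma_1v_0,$$
with $v_0(0)=h_0\otimes\chi_\pm$ and $v_1(0)=0$. Then $\|v_1(t)\|\le C\sqrt\hbar\,t$.

The function $v_0g_0+v_1g_1$ solves the full Schrödinger equation up to two terms: the difference of potentials above, and $\hbar\kappa\sigma_1v_1\,(p_2-\dot y)g_1$. Their total norm is $O(\hbar^2(1+t))$. By Duhamel's formula, this function is within $O(\hbar(1+T)^2)$ of $\Psi_\pm$ at time $T$. The orthogonality of $g_0$ and $g_1$ removes the cross terms, so
$$\langle\Psi_\pm,\sigma_1\Psi_\pm\rangle=\langle v_0,\sigma_1v_0\rangle+O(\hbar(1+T)^2).$$

Finally, we use the standard gauge transformation of a Rashba wire,
$$v_0=e^{i\hbar\kappa^2t/2}\,e^{i\kappa x_1\sigma_2}\psi_\pm.$$
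Since $(p_1-\hbar\kappa\sigma_2)e^{i\kappa x_1\sigma_2}=e^{i\kappa x_1\sigma_2}p_1$ and $e^{-i\kappa x_1\sigma_2}\sigma_1e^{i\kappa x_1\sigma_2}=\Sigma(x_1)$, the function $\psi_\pm$ solves (10), and $\langle v_0,\sigma_1v_0\rangle=\langle\psi_\pm,\Sigma\psi_\pm\rangle$. This proves Lemma 4.3. ∎

## C Waiting for an arbitrary time

We show that, for the Rashba trap with $u\equiv(\pi,0)$,
$$\sup_{t\ge0}\|\rho(t)-\rho(0)\|_{\mathrm{tr}}\to0\qquad\text{as }\hbar\to0.$$

The scalar Hamiltonian is now $H_0=\sum_j(p_j^2/2+q(x_j))$. Its potential is smooth, bounded and nonnegative. It has a single zero, with identity Hessian, and is bounded away from zero at infinity. By the harmonic approximation theorem [18], the lowest eigenvalue of $H_0$ is simple and equals $\frac32\hbar+o(\hbar)$, while the rest of the spectrum lies above $\frac52\hbar+o(\hbar)$. Let $\xi$ be the normalized ground state.

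The expectation of the Rashba term is bounded in absolute value by $C\hbar\langle H_0\rangle^{1/2}$. The total energy is conserved and equals $\frac32\hbar+O(\hbar^{3/2})$. Hence $\langle H_0\rangle\le\frac32\hbar+O(\hbar^{3/2})$ at all times. The spectral gap then gives
$$\Psi_\pm(t)=\xi\otimes\chi_\pm(t)+o(1)$$
for some spinors $\chi_\pm(t)$, uniformly in $t$. The vectors $\Psi_\pm(t)$ are orthonormal, so these spinors are orthonormal up to $o(1)$. Consequently $\rho(t)=|\xi\rangle\langle\xi|\otimes\sigma_0/2+o(1)$ in trace norm, uniformly in $t\ge0$. This proves the claim. ∎
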